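# Repeated Weight Averaging Removes Overfitting Exponentially Fast

Claude

*Autonomous unpublished manuscript*

## Abstract

Training several models, averaging their weights and restarting from the average improves generalization in practice. In this work, we determine how much the repetition contributes, for Lipschitz convex losses in any dimension. Each branch is a black box that may overfit its data completely. It receives a fresh shard, must fit it about as well as any model within distance $r$ of its starting point, and must end within distance $\kappa r$.

We show that $R$ aggregations of $M$ branches reduce the error due to overfitting to $(\kappa^2/M)^{R/2}$. We further show that no rule for merging weights, however adaptive, can guarantee less than $\big((\kappa^2-1)/(M+\kappa^2-1)\big)^{R/2}$. Thus, for $\kappa>1$, excess risk $\varepsilon$ takes $\Theta(\log(1/\varepsilon))$ trained models with repetition and $\Theta(1/\varepsilon^2)$ without it. When the risk grows linearly away from its minimizers, there is a similar exponential gap in the number of samples. Plain averaging succeeds when $M>\kappa^2$ and can stall forever when $M<\kappa^2-1$. Finally, its best worst-case excess risk with $n$ samples and $R$ aggregations is $\Theta\big(n^{-(1-2^{-R})/2}\big)$.

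## 1. Introduction

An overparameterized model can fit its training data in many ways, and only some of them generalize. Weight averaging is a simple way of improving the choice. It can be applied along one trajectory [18], across separately fine-tuned models [32], or periodically during training.

The Diversify-Aggregate-Repeat Training (DART) strategy of Jain et al. [19] takes the last route. It trains $M$ branches on different data, averages them, restarts all branches from the average, and repeats. Jain et al. argue that one aggregation suppresses the noise learned by the branches, and that intermediate aggregations suppress it much further. Their argument is made in a two-patch data model, and it assumes that the learned noise is i.i.d. Gaussian across branches.

This leaves the main design questions open. Does the benefit of aggregation compound when nothing is assumed about how the branches overfit? How many branches and repetitions are needed? Could a better merging rule replace the repetitions?

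In this work, we answer these questions in stochastic convex optimization. An overfitted branch can be far from every good model. We show that, with high probability, it nevertheless satisfies any given supporting half-space of the good models that was chosen without its data. The other branches supply such half-spaces, and this forces the errors of different branches to cancel on averaging. The next round can then search a smaller region, where there is less room to overfit. Table-1 shows the resulting costs.

**Table 1. Worst-case cost of excess risk $\varepsilon$,** for fixed $\kappa>1$, disjoint shards and unrestricted dimension. Each entry is optimized separately. The middle column concerns plain averaging. The lower bounds in the other two columns hold for every merging rule.

| Aggregations | Trained models | Samples | Samples under linear growth |
|---|---|---|---|
| None (one model, pooled data) | fails | fails | fails |
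| One | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-4})$ | $\Omega(\varepsilon^{-2})$ |
| A fixed number $R$ | $\Theta(\varepsilon^{-2/R})$ | $\Theta(\varepsilon^{-2/(1-2^{-R})})$ | $\Omega(\varepsilon^{-2/R})$ |
| Unrestricted | $\Theta(\log\frac1\varepsilon)$ | $\Theta(\varepsilon^{-2})$ | $O(\log\frac1\varepsilon\log\log\frac1\varepsilon)$ |

Our contributions are as follows:

- We prove that every aggregation shrinks the error due to overfitting by the factor $\kappa/\sqrt M$. A constant number of branches therefore attains the minimax rate $n^{-1/2}$ (Proposition-1).
- We prove a nearly matching lower bound for all schemes that combine the returned weights (Proposition-2).
- We locate the critical number of branches between $\kappa^2-1$ and $\kappa^2$ (Proposition-3).
- We find the exact sample exponent for every number of aggregations (Proposition-4).

## 2. Background: Overfitting of Convex Models

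A problem consists of a distribution over samples $z$ and a loss $f(w;z)$ that is convex and $1$-Lipschitz in $w\in\mathbb R^d$. The norm is Euclidean unless stated otherwise, and $B(\theta,r)$ is the closed ball. The risk is $F(w)=\mathbb E f(w;z)$, assumed finite. The average loss on a set of samples $S$ is $F_S(w)$. We write
$$F^r(\theta)=\min_{w\in B(\theta,r)}F(w),\qquad F_S^r(\theta)=\min_{w\in B(\theta,r)}F_S(w).$$
Training starts at $\theta_0=0$, and the *excess risk* of $w$ is $F(w)-F^1(0)$. Other Lipschitz constants and radii follow by rescaling.

A sample may be one labelled image, with $f$ averaged over its augmentations. It may also be an entire domain, with $f(w;z)$ the risk on that domain. In the latter case, $F$ is the expected risk on an unseen domain.

Convexity does not prevent overfitting. Shalev-Shwartz et al. [28] consider $f(w;z)=\|z\odot w\|$ for a random mask $z\in\{0,1\}^d$. In high dimension, some coordinate is masked in every training sample. The corresponding unit vector has zero training loss and constant risk.

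## 3. Related Works

### 3.1 Generalization of convex learners

One-pass SGD and suitably regularized empirical risk minimization (ERM) attain the minimax rate $n^{-1/2}$ in every dimension [24, 28]. Unregularized ERM can need a number of samples linear in the dimension [7, 14], and there are problems on which every empirical minimizer fails [5]. Full-batch gradient descent can also overfit [1]. We ask whether averaging repairs such learners without any change to their objective.

### 3.2 Averaging models once

Zhang et al. [33] analyze a single average of empirical minimizers under smoothness and local strong convexity. Soloff et al. [29] show that bagging stabilizes any algorithm with bounded outputs in a Hilbert space. In classification, a vote of black-box ERMs is an optimal learner [22, 26], and Montasser [23] studies how many ERM calls robust learning needs. In these works, no model is restarted from the aggregate.

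### 3.3 Averaging weights repeatedly

Gu et al. [16] derive a small learning rate limit of Local SGD, in which periodic averaging strengthens a drift towards flat minima. Wang et al. [31] obtain optimal rates by solving proximal problems on fresh minibatches in a distributed manner.

The work closest to ours is proxBoost, by Davis et al. [11]. It combines independent outputs of a black-box solver over several stages in order to boost confidence. It uses strong convexity, proximal terms and a solver that already generalizes with constant probability. In our setting, every branch may fail to generalize.

### 3.4 Techniques from earlier work

Geometrically shrinking search regions are standard [15, 17, 20], including under linear growth [10]. Minimization over a ball has been studied as an oracle in [6]. Our Lemma-1 uses the concentration of an empirical subgradient at a fixed point, as in [7]. Lemma-2 adapts Blackwell's approachability argument [4], and Lemma-3 uses random signs in the manner of Beck [2].

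Our lower bounds build on the masked loss of [28]. Doubly exponential schedules, like the one in Proposition-4, appear in batched bandits and batched optimization [8, 12, 25].

## 4. Method: DART with Black-Box Branches

Fix an *exploration ratio* $\kappa\ge1$. Given a starting point $\theta$, a radius $r>0$ and a shard $S$ of $m\ge 1$ samples, we call a model $A$ **admissible** if
$$\|A-\theta\|\le\kappa r\qquad\text{and}\qquad F_S(A)\le F_S^r(\theta)+\frac r{\sqrt m}.\tag{1}$$
A *branch optimizer* is any measurable, possibly randomized, rule that returns admissible models. It may depend on the problem, on its own shard and on everything from earlier rounds. It does not see the other shards of the current round, or those of later rounds.

> **Algorithm 1.** The input is a schedule $(M_t,m_t,r_t)_{t\le R}$. For $t=1,\dots,R$:
> 1. **Diversify:** Give each of $M_t$ branches a shard of $m_t$ fresh i.i.d. samples. Branch $j$ returns a model $A_j$ that is admissible for $(\theta_{t-1},r_t)$.
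> 2. **Aggregate:** Set $\theta_t=\frac1{M_t}\sum_jA_j$.
> 3. **Repeat:** Start the next round from $\theta_t$.

The output is $\theta_R$. The algorithm trains $N=\sum_tM_t$ models and uses $n=\sum_tM_tm_t$ samples. A branch may make any number of passes over its shard. The radii play the role of the decaying learning rate in [19]. Unlike [19], we use fresh shards in each round, and Section-6.5 shows why this is needed.

**Examples:** Any optimizer run to convergence inside $B(\theta,r)$ has $\kappa=1$.

Unconstrained subgradient descent with $m$ steps of size $\lambda=r/\sqrt m$ has $\kappa=2$, if it returns its best iterate in $B(\theta,2r)$. To see this, let $\hat u$ minimize $F_S$ on $B(\theta,r)$. As long as the training loss exceeds $F_S(\hat u)+\lambda$, every step reduces the squared distance to $\hat u$ by more than $r^2/m$. Hence, within $m$ steps, some iterate in $B(\hat u,r)$ satisfies Eq.1.

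## 5. Theoretical Results

**Preliminaries and Setup:** A problem has *linear growth* $\mu>0$ if the set $W^*$ of global minimizers of $F$ meets $B(0,1)$ and
$$F(w)-\min F\ge\mu\operatorname{dist}(w,W^*)\quad\text{for all }w.$$

A *merging scheme* generalizes Algorithm-1. The numbers $M_t$ and the sizes of the disjoint shards are fixed in advance. The scheme chooses a separate starting point and radius for every branch, and it chooses the final output. Each choice is an arbitrary randomized function of the weights returned in earlier rounds. This covers weighted averages, medians, extrapolation and outer momentum.

**Notation:** Logarithms are natural unless a base is shown, and $\delta\in(0,1)$. No constant depends on $d$. The upper bounds hold for every problem and every branch optimizer. The lower bounds hold even when the tolerance $r/\sqrt m$ is removed from Eq.1. All proofs are given in Section-A of the Supplementary.

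**Proposition 1 (Aggregations compound).** *Let $M_t=M>\kappa^2$ and $\gamma=\kappa/\sqrt M$.*

*(a) Take $r_t=\gamma^{t-1}$ and $m_t=\lceil m\gamma^{t-1}\rceil$ with $m\ge2$. With probability at least $1-\delta$, the excess risk of $\theta_R$ is at most*
$$\Big(\frac{\kappa^2}M\Big)^{R/2}+C\sqrt{\frac{\log(e/\delta)}m},$$
*where $C$ depends only on $\kappa$ and $M$. For $R=\lceil\log m/(2\log(1/\gamma))\rceil$, this is $O\big(\sqrt{\log(e/\delta)/n}\big)$, and $O(\log n)$ models are trained.*

*(b) Suppose that the problem has linear growth $\mu$, and let $\gamma<\gamma'<1$. Take $r_t=(\gamma')^{t-1}$ and*
$$m_t\ge\Big(\frac{20\kappa}{\mu(\gamma'-\gamma)}\Big)^2\log\frac{2eMR}\delta .$$
*With probability at least $1-\delta$, the excess risk of $\theta_R$ is at most $(\gamma')^R$.*

**Proposition 2 (Lower bound for every merging scheme).** *Fix $\kappa>1$, $\eta\in(0,1)$, $n$ and $M_1,\dots,M_R$. There is a dimension $d$ in which the following holds. For every merging scheme with these parameters, there are a problem with linear growth $1-\eta$ and a branch optimizer such that, with probability at least $1-\eta$, the excess risk is at least*
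$$(1-\eta)\prod_{t=1}^R\Big(\frac{\kappa^2-1}{M_t+\kappa^2-1}\Big)^{1/2}.$$

**Proposition 3 (Too few branches stall).** *Let $M_t=M<\kappa^2-1$. Consider Algorithm-1 with any number of rounds, any shard sizes and any non-increasing radii. There are a problem and a branch optimizer such that, with probability at least $0.9$, the excess risk is at least*
$$\frac1{4\sqrt M}\sqrt{1-\frac{M+1}{\kappa^2}}.$$

**Proposition 4 (Exact rate for $R$ aggregations).** *Let $\mathcal E(n,R)$ be the infimum, over schedules with at most $R$ rounds and $n$ samples, of the worst-case expected excess risk of Algorithm-1. The worst case is over dimensions, problems and branch optimizers. For all $n,R\ge1$,*
$$c\,n^{-(1-2^{-R})/2}\le\mathcal E(n,R)\le C_\kappa\,n^{-(1-2^{-R})/2},$$
*where $c>0$ is universal and $C_\kappa$ depends only on $\kappa$.*

## 6. Analysis on the Theoretical Results

### 6.1 Impact of Repeated Aggregation

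Suppose that a merging scheme guarantees excess risk $\varepsilon$ with probability $1/2$. Proposition-2 and the AM-GM inequality give
$$N\ge(\kappa^2-1)\,R\,(\varepsilon^{-2/R}-1)\ge(\kappa^2-1)\log(1/\varepsilon^2).\tag{2}$$
By Proposition-1(a), plain averaging with large shards meets this guarantee for any $M>\kappa^2\varepsilon^{-2/R}$.

For fixed $R$ and $\varepsilon\to0$, the two counts differ only by the factor $\kappa^2/(\kappa^2-1)$. When $R$ is free, the choice $M=\lceil e\kappa^2\rceil$ trains at most $(1+o(1))\lceil e\kappa^2\rceil\log(1/\varepsilon^2)$ models. *For fixed $\kappa>1$, a better merging rule saves at most a constant factor, whereas repetition gives an exponential saving.*

Every branch needs at least one sample, and the problems in Proposition-2 have linear growth. Hence Eq.2 also bounds the number of samples needed on such problems. One aggregation needs $\Omega(\varepsilon^{-2})$ samples, while Proposition-1(b) uses $O(\log\frac1\varepsilon\log\log\frac1\varepsilon)$. When each sample is a domain, these are counts of training domains.

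Without a growth condition, Proposition-4 gives the rates $n^{-1/4},n^{-3/8},n^{-7/16},\dots$ Each repetition halves the gap to the optimal exponent. About $\log_2\log_2n$ aggregations are necessary and sufficient for the minimax rate.

### 6.2 Robustness to Spurious Branches

A harmful augmentation or a spurious correlation can bias a branch systematically. Repetition removes this error as well. The mechanism resembles centered clipping [21].

**Corollary 1.** *In each round, let a set of at most $\alpha M$ branches, fixed before the round, return arbitrary points of $B(\theta_{t-1},\kappa r_t)$. Suppose that*
$$\gamma:=\kappa\Big(\frac1{\sqrt{(1-\alpha)M}}+2\alpha\Big)<1.$$
*Then Proposition-1 holds with this $\gamma$, with $\gamma^R$ in place of $(\kappa^2/M)^{R/2}$, and with $C$ also depending on $\alpha$.*

A single aggregation keeps the bias. For $f(w;z)=\|w\|$ and $r_1=1$, let the faulty branches return the same unit vector and the others return $0$. The excess risk is $\lfloor\alpha M\rfloor/M$, which does not vanish as $M$ grows.

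### 6.3 Non-Convex Losses and the Loss Barrier

For a smooth non-convex loss, the barrier between branches is quadratic in the radius. Restarting the schedule from a small radius keeps it under control.

**Corollary 2.** *Let $f(\cdot;z)$ be $1$-Lipschitz with a $\rho$-Lipschitz gradient, but not necessarily convex. Let $F(0)-\inf F\le\Delta$, $M>\kappa^2$ and $\varepsilon\in(0,1)$. There is a schedule with $O(\lceil\rho\Delta/\varepsilon^2\rceil\,\varepsilon^{-2})$ samples, made of equal cycles, such that the starting point $\theta$ of a uniformly random cycle satisfies $\mathbb E\|\nabla F(\theta)\|=O(\varepsilon)$. The constants depend only on $\kappa$ and $M$.*

This matches the standard guarantee for one-pass SGD [9], although the branches may overfit.

### 6.4 Other Norms

For a norm with dual $\|\cdot\|_*$ and independent random signs $\sigma_i$, let
$$\beta_k=\sup_{\|x_i\|\le1}\mathbb E\Big\|\frac1k\sum_{i\le k}\sigma_ix_i\Big\|,\qquad \mathfrak R_k=\sup_{\|g_i\|_*\le1}\mathbb E\Big\|\frac1k\sum_{i\le k}\sigma_ig_i\Big\|_* .$$
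The second quantity is the Rademacher complexity of linear losses, from which lower bounds for convex learning are derived [30].

**Corollary 3.** *In any norm on $\mathbb R^d$, let $M$ be even with $\beta_{M/2}\le1/(8\kappa)$. For $n\ge6M$, there is a schedule with at most $n$ samples and $O(M\log n)$ trained models whose expected excess risk is $O(\kappa\sqrt M\,\mathfrak R_n)$.*

For the $\ell_p$ and Schatten-$p$ norms with $1<p<\infty$, such an $M$ depends only on $p$ and $\kappa$, since these spaces have non-trivial type [13].

### 6.5 Scope of the Results

Fresh data cannot be dropped in this generality. Take the masked loss of Section-2, with each coordinate masked with probability $1/2$, and reuse the same shards in every round.

In the first round, each branch returns $\min(r_1,r_2)/(2\sqrt d)$ times the indicator of the coordinates masked throughout its shard. For large $d$, with high probability, some coordinate is masked in all shards. The first such coordinate $i$ can be read from $\theta_1$. From the second round on, every branch returns $(r_2/2)e_i$. All these models are admissible and have zero training loss, but the excess risk stays at $r_2/4$.

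Our lower bounds concern the worst admissible optimizer in very high dimension, and a particular optimizer may do better. Apart from Corollary-1, our branches differ through their samples or domains. We do not analyze the assignment of a different augmentation to each branch.

## 7. Conclusion

In this work, we quantify the Repeat step of DART without assuming anything about how the branches overfit. Once the number of branches exceeds the squared exploration ratio, each aggregation removes a fixed fraction of the remaining overfitting. This makes repeated averaging exponentially cheaper than any one-shot merge. It is also within a constant factor of the best adaptive merging scheme in the number of trained models. It remains open which concrete optimizers allow the same guarantees when data is reused across rounds.

---

# Supplementary

## A. Theoretical Results

We use three standard facts about finite convex functions on $\mathbb R^d$.

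- **(F1)** Every $g\in\partial F(p)$ equals $\mathbb E\,g(z)$ for a measurable selection $g(z)\in\partial f(p;z)$ [3].
- **(F2)** If $F(p)=c>\inf F$, the normal cone of $\{F\le c\}$ at $p$ is generated by $\partial F(p)$ [27, §23].
- **(F3)** If $p$ minimizes $F$ on a closed convex set, some $g\in\partial F(p)$ satisfies $\langle g,w-p\rangle\ge0$ for all $w$ in that set [27, §27].

Khintchine's inequality gives $\mathfrak R_m\ge1/\sqrt{2m}$ in every norm. In the Euclidean norm, $\mathfrak R_m$ and $\beta_m$ are at most $1/\sqrt m$.

The following lemmas concern one round, conditioned on earlier rounds and on the random seeds of the optimizers. The round has starting point $\theta$, radius $r$, shards $S_1,\dots,S_M$ of size $m$, outputs $A_1,\dots,A_M$ and average $\theta'$. We put $s=\kappa r$ and fix a minimizer $u$ of $F$ on $B(\theta,r)$.

**Lemma 1.** *Fix $p\in B(\theta,3s)$ and $g\in\partial F(p)$, independently of the shard $S$. Let*
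$$\xi_S(p,g)=\max_{A\text{ admissible}}\big(F(p)+\langle g,A-p\rangle-F^r(\theta)\big)_+ .$$
*In any norm, $\mathbb E\,\xi_S(p,g)\le16s\,\mathfrak R_m$. In the Euclidean norm, $\xi_S(p,g)\le20s\sqrt{\log(e/\delta)/m}$ with probability at least $1-\delta$.*

*Proof.* Let $\hat g$ be the average over $S$ of the selection in (F1). For every admissible $A$, convexity and Eq.1 give
$$F_S(p)+\langle\hat g,A-p\rangle\le F_S(A)\le F_S(u)+s/\sqrt m .$$
Both $\|A-p\|$ and $\|u-p\|$ are at most $4s$. Therefore
$$\xi_S(p,g)\le X:=\frac s{\sqrt m}+\big|(F_S-F)(u)-(F_S-F)(p)\big|+4s\|\hat g-g\|_* .$$
The middle term has mean at most $4s/\sqrt m$, since $|f(u;z)-f(p;z)|\le4s$. By symmetrization, $\mathbb E\|\hat g-g\|_*\le2\mathfrak R_m$. Hence
$$\mathbb EX\le5s/\sqrt m+8s\mathfrak R_m\le16s\mathfrak R_m.$$

Replacing one sample changes $X$ by at most $16s/m$. In the Euclidean case, McDiarmid's inequality gives $X\le\big(13+12\sqrt{\log(1/\delta)}\big)s/\sqrt m$ with probability at least $1-\delta$. The Cauchy-Schwarz inequality gives the stated form. ∎

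**Lemma 2.** *In the Euclidean norm, with probability at least $1-\delta$,*
$$F^{s/\sqrt M}(\theta')\le F^r(\theta)+h,\qquad h=20s\sqrt{\frac{\log(2eM/\delta)}m}.$$

*Proof.* Let $K=\{w:F(w)\le F^r(\theta)+h\}$, and let $\Pi$ be the projection onto $K$. The point $u$ satisfies the defining inequality strictly.

Suppose that $x\in B(\theta,s)$ is independent of $S_j$. We claim that, with probability at least $1-\delta/(2M)$,
$$\langle x-\Pi x,\;A_j-\Pi x\rangle\le0.\tag{3}$$
This is trivial if $x\in K$. Otherwise $p=\Pi x$ satisfies $F(p)=F^r(\theta)+h$, and by (F2), $x-p$ is a positive multiple of some $g\in\partial F(p)$. Also $\|p-u\|\le\|x-u\|\le s+r$, so $p\in B(\theta,3s)$. Lemma-1 gives $\xi_{S_j}(p,g)\le h$ with the claimed probability. This implies $\langle g,A_j-p\rangle\le0$, which is Eq.3.

Let $a_j=\frac1j\sum_{i\le j}A_i$, $p_j=\Pi a_j$ and $p_0=\Pi\theta$. With probability at least $1-\delta$, Eq.3 holds with $x=\theta$ for every $j$, and with $x=a_{j-1}$ for every $j\ge2$. We work on this event.

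Define the following sum over ordered pairs:
$$\Psi_j(p)=\sum_{\substack{i,i'\le j\\ i\ne i'}}\langle A_i-p,A_{i'}-p\rangle=j^2\|a_j-p\|^2-\sum_{i\le j}\|A_i-p\|^2.$$
We have
$$\sum_{i\le j}\|A_i-p\|^2=j\|a_j-p\|^2+\sum_{i\le j}\|A_i-a_j\|^2 .\tag{4}$$
So $\Psi_j(p)$ equals $j(j-1)\|a_j-p\|^2$ plus a constant, and $p_j$ minimizes it over $K$. For $j\ge2$, Eq.3 now gives
$$\Psi_j(p_j)\le\Psi_j(p_{j-1})=\Psi_{j-1}(p_{j-1})+2(j-1)\langle a_{j-1}-p_{j-1},A_j-p_{j-1}\rangle\le\Psi_{j-1}(p_{j-1}).$$
Since $\Psi_1\equiv0$, we obtain $\Psi_M(p_M)\le0$. Consequently,
$$M^2\|\theta'-p_M\|^2\le\sum_j\|A_j-p_M\|^2\le\sum_j\|A_j-p_0\|^2\le\sum_j\|A_j-\theta\|^2\le Ms^2 .$$
The second inequality follows from Eq.4, and the third from Eq.3 with $x=\theta$. Thus $K$ has a point within $s/\sqrt M$ of $\theta'$. ∎

The next lemma loses a constant in the radius. In exchange, it has no factor $\log M$ and holds in every norm.

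**Lemma 3.** *In any norm, if $M$ is even and $r'\ge4s\beta_{M/2}$, then*
$$\mathbb E\,F^{r'}(\theta')\le F^r(\theta)+32s\,\mathfrak R_m .$$

*Proof.* If $r'\ge2s$, then $u\in B(\theta',r')$ and the claim is immediate. Assume that $r'<2s$.

Pair up the branches. Let $I$ contain one uniformly random branch from each pair, and let $a_I$ and $a_{I^c}$ be the averages of the two halves. The models in a pair differ by at most $2s$, so $\mathbb E_I\|a_I-a_{I^c}\|\le2s\beta_{M/2}$. Call $I$ *balanced* if $\|a_I-a_{I^c}\|\le r'$. By Markov's inequality, for every realization of the outputs, at least half of the sets $I$ are balanced.

For each fixed $I$, let $p_I$ minimize $F$ on $B(a_I,r')$, and take $g_I$ from (F3). Both depend only on the shards in $I$, and $p_I\in B(\theta,3s)$. Let $\xi_I$ be the average of $\xi_{S_j}(p_I,g_I)$ over $j\notin I$. By Lemma-1, $\mathbb E\xi_I\le16s\mathfrak R_m$.

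If $I$ is balanced, then $a_{I^c}\in B(a_I,r')$, and hence
$$F^{r'}(a_I)=F(p_I)\le F(p_I)+\langle g_I,a_{I^c}-p_I\rangle\le F^r(\theta)+\xi_I .$$
The same holds for $I^c$. Since $F^{r'}$ is convex, every balanced $I$ satisfies
$$F^{r'}(\theta')-F^r(\theta)\le(\xi_I+\xi_{I^c})/2.$$
Averaging over the balanced sets and using $\xi_I\ge0$ gives $F^{r'}(\theta')-F^r(\theta)\le2\,\mathbb E_I\xi_I$. Now take the expectation over the shards. ∎

### A.1 Convergence of repeated aggregation

**Proof of Proposition-1.** (a) Apply Lemma-2 in round $t$ with failure probability $2^{-t}\delta$. Since $\kappa r_t/\sqrt M=r_{t+1}$, with probability at least $1-\delta$ we have, for all $t$,
$$F^{r_{t+1}}(\theta_t)\le F^{r_t}(\theta_{t-1})+20\kappa\,\gamma^{(t-1)/2}\sqrt{\frac{\log(2^{t+1}eM/\delta)}m}.$$
The error terms sum to at most $C\sqrt{\log(e/\delta)/m}$. The Lipschitz property gives $F(\theta_R)\le F^{r_{R+1}}(\theta_R)+\gamma^R$, which proves the bound. For the stated $R$, we have $\gamma^R\le m^{-1/2}$ and $n\le M\big(m/(1-\gamma)+R\big)=O(m)$.

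(b) Apply Lemma-2 with failure probability $\delta/R$ in every round. Its error term satisfies $h_t\le\mu(\gamma'-\gamma)r_t$.

Suppose that $\operatorname{dist}(\theta_{t-1},W^*)\le r_t$, which is true for $t=1$. Then $F^{r_t}(\theta_{t-1})=\min F$. So some point within $\gamma r_t$ of $\theta_t$ has risk at most $\min F+h_t$. By linear growth,
$$\operatorname{dist}(\theta_t,W^*)\le\gamma r_t+h_t/\mu\le r_{t+1}.$$
By induction and the Lipschitz property, the excess risk is at most $r_{R+1}=(\gamma')^R$. ∎

### A.2 Lower bound for every merging scheme

**Proof of Proposition-2.** We build a random problem on which each branch reveals only one Gaussian observation of the optimum.

Fix a small $\nu>0$, and define $c>0$ by $\sqrt{1+c^2}=\kappa(1-\nu)^2/(1+\nu)$. Set
$$v_0=1-\nu,\qquad v_t=\frac{v_{t-1}}{1+M_t/c^2}.$$
We will choose $\omega>0$ small, then $J$ large, and then $d$ large. All estimates below are uniform over schemes.

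*The problem.* Draw $w^*\sim\mathcal N(0,v_0I_d/d)$ and $\varphi_1,\dots,\varphi_{NJ}\sim\mathcal N(0,I_d/d)$ independently. A sample $z$ is a subset of $\{1,\dots,NJ\}$ that contains each index independently with probability $\omega$. Let $P_z$ be the orthogonal projection onto $\operatorname{span}\{\varphi_i:i\in z\}$, and put
$$f(w;z)=\|(I_d-P_z)(w-w^*)\|.$$
This loss is convex and $1$-Lipschitz, and it vanishes at $w^*$.

Let $G$ be the event that $\|w^*\|\le1$ and that the Gram matrix of the $\varphi_i$ has its spectrum in $[1/2,2]$. Its probability tends to $1$ as $d\to\infty$. On $G$, every $x$ satisfies
$$\mathbb E_z\|P_zx\|^2\le2\,\mathbb E_z\sum_{i\in z}\langle\varphi_i,x\rangle^2\le4\omega\|x\|^2 .$$
For $x\neq0$, we also have $\|x\|-\|P_zx\|^2/\|x\|\le\|(I_d-P_z)x\|\le\|x\|$. It follows that
$$F(w)\ge(1-4\omega)\|w-w^*\|.\tag{5}$$
Moreover, given a problem in $G$ and a point $\theta$ independent of the shard $S$, Markov's inequality shows that
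$$F_S(\theta)\ge(1-\nu)\|\theta-w^*\|\tag{6}$$
with probability at least $1-4\omega/\nu$.

*The observations.* Assign a separate block of $J$ indices to each of the $N$ branches. Branch $b$ picks the first index $i_b$ of its block that belongs to every sample of its shard. Such an index exists with probability at least $1-(1-\omega^n)^J$. If there is none, the branch picks the first index of its block.

The indices $i_b$ are distinct and independent of the Gaussian vectors. Hence the $\varphi_{i_b}$ are i.i.d. $\mathcal N(0,I_d/d)$ and independent of $w^*$. For a branch $b$ of round $t$, put
$$Y_b=w^*+c\sqrt{v_{t-1}}\,\varphi_{i_b}.$$
Let $H_t$ consist of the seed of the scheme and the $Y_b$ of the first $t$ rounds. Precisions add under Gaussian conditioning. So, given $H_t$, the law of $w^*$ is $\mathcal N(\bar w_t,v_tI_d/d)$, where $\bar w_t$ is a function of these $Y_b$.

*The replies.* Suppose that branch $b$ of round $t$ is given $(\theta,r)$. In the *ideal run*, it returns
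$$A=\theta+\lambda(Y_b-\theta),\qquad\lambda=\min\Big\{1,\frac r{(1-\nu)^2\ell}\Big\},\qquad\ell=\sqrt{\|\theta-\bar w_{t-1}\|^2+v_{t-1}} .$$
By induction, $\theta$, $r$ and $\lambda$ are functions of $H_{t-1}$. The final output $\hat w$ is a function of $H_R$.

If $X\sim\mathcal N(x,aI_d/d)$, then $\|X\|^2$ has mean $\|x\|^2+a$ and variance at most $2(\|x\|^2+a)^2/d$. Given $H_{t-1}$, both $w^*-\theta$ and $Y_b-\theta$ are of this form. They have $x=\bar w_{t-1}-\theta$, and $a$ equal to $v_{t-1}$ and $(1+c^2)v_{t-1}$ respectively. Given $H_R$, the vector $w^*-\hat w$ is of this form with $a=v_R$.

By Chebyshev's inequality, with probability $1-O(N/(\nu^2d))$, all branches and the output satisfy
$$\|w^*-\theta\|\ge(1-\nu)\ell,\qquad\|Y_b-\theta\|\le(1+\nu)\sqrt{1+c^2}\,\ell,\qquad\|\hat w-w^*\|\ge(1-\nu)\sqrt{v_R}.\tag{7}$$

*Admissibility.* Suppose that $G$ holds, that every branch finds its index, and that Eq.6 and Eq.7 hold for all branches. By the order in which $\omega$, $J$ and $d$ are chosen, this event can be given probability at least $1-\eta$.

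The definition of $c$ gives $\|A-\theta\|\le\kappa r$. Next,
$$A-w^*=(1-\lambda)(\theta-w^*)+\lambda c\sqrt{v_{t-1}}\,\varphi_{i_b}.$$
The last term is annihilated by $I_d-P_z$ for every $z$ in the shard. Thus $F_S(A)=(1-\lambda)F_S(\theta)$. If $\lambda=1$, this is zero. Otherwise Eq.6 and Eq.7 give $\lambda F_S(\theta)\ge r$, so that
$$F_S(A)\le F_S(\theta)-r\le F_S^r(\theta).$$
In both cases $A$ is admissible.

*Conclusion.* The actual optimizer returns $A$ when it satisfies Eq.1 with zero tolerance. Otherwise it returns an exact minimizer of $F_S$ on $B(\theta,r)$. On the event above, the actual and ideal runs coincide, and
$$F(\hat w)\ge(1-4\omega)(1-\nu)\sqrt{v_R}.$$
By averaging, some fixed problem in $G$ achieves this with probability at least $1-\eta$. For this problem, $F^1(0)=0$, and Eq.5 gives linear growth $1-4\omega$. Since $c^2\to\kappa^2-1$ as $\nu\to0$, small enough $\nu$ and $\omega$ give the proposition. ∎

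### A.3 Critical number of branches

**A masked loss.** Let the coordinates consist of a coordinate $0$ and one block of size $J$ for each branch. A sample is a mask $z$ whose entries are independently $0$ with probability $\omega$, and $1$ otherwise. Put $\phi(x;z)=\|z\odot x\|$. For $x\ne0$,
$$\mathbb E\phi(x;z)\ge\frac{\mathbb E\|z\odot x\|^2}{\|x\|}=(1-\omega)\|x\|.\tag{8}$$
The *private coordinate* of a branch is the first coordinate of its block that is masked throughout its shard. Let $E$ be the event that:

- every branch has a private coordinate, and
- no sample masks coordinate $0$ or a private coordinate from an earlier round.

This event fails with probability at most $N(1-\omega^n)^J+n(N+1)\omega$. We can make this arbitrarily small by choosing $\omega$ and then $J$. Whenever a reply prescribed below is unavailable or inadmissible, the branch returns an exact minimizer on its ball instead.

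**Proof of Proposition-3.** Let $b=\sqrt{M+1}/\kappa<1$ and $a=\sqrt{1-b^2}$. For $w=(x,y)$, consider the convex $1$-Lipschitz loss
$$f(w;z)=a\,\phi(x-x^*;z)+b\,\phi(y;z).$$
Choose $\omega\le1/2$ and $J$ with $\Pr(E)\ge0.9$, and work on $E$. At a point supported on previously used coordinates, the loss on a new shard is exactly $a\|x-x^*\|+b\|y\|$. Moving along the private coordinate of that shard does not change it.

*The first round.* Every branch sets its private coordinate of $y$ to $\sqrt Mr_1/b$. We choose $x^*$ according to $r_1$.

- If $r_1\ge1/2$, take $x^*=0$. Every branch also sets its private coordinate of $x$ to $r_1/b$. Its training loss is zero.
- If $r_1<1/2$, take $x^*=e_0$. Every branch sets $x=r_1e_0$. Its training loss is $a(1-r_1)$, which is the minimum on the ball.

In both cases the move has length at most $\sqrt{M+1}\,r_1/b=\kappa r_1$. After aggregation, $\|y\|=r_1/b$ and $\|x-x^*\|\ge1/(2\sqrt M)$.

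*Later rounds.* Suppose that $\|y\|\ge r_t/b$ at the start of round $t$. Every branch leaves $x$ unchanged, shortens $y$ by $r_t/b$, and sets its private coordinate of $y$ to $\sqrt Mr_t/b$. This move has length $\kappa r_t$. It lowers the training loss by $r_t$, which no point of the ball can beat. Hence it is admissible.

The new private coordinates contribute an orthogonal component of length $r_t/b$ to the averaged $y$. Since $r_{t+1}\le r_t$, the condition on $y$ persists.

Thus $x$ never changes after the first round. By Eq.8, $F(\theta_R)\ge a/(4\sqrt M)$, while $F^1(0)=0$. ∎

### A.4 Exact rate for $R$ aggregations

**Proof of Proposition-4, upper bound.** It suffices to construct a schedule with $O(\kappa^2n)$ samples for each $n\ge4$, and then rescale $n$. Bounded budgets are covered by one round of radius $1/\kappa$, which has excess risk at most $2$.

We may assume that $R\le\log_2\log_2n$. Indeed, for $R=\lfloor\log_2\log_2n\rfloor$ we have $n^{2^{-R}}\le4$, so the claimed bound is already $O(n^{-1/2})$.

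Let $q=n^{2^{-R}}$, and set
$$r_t=4^{1-t}q^{(1-2^{t-1})/2},\qquad m_t=\big\lceil n2^{-t}q^{-2^{t-1}}\big\rceil .$$
Let $M_t$ be the smallest even integer that is at least $576\kappa^2q^{2^{t-1}}$. Then $r_1=1$ and
$$r_{t+1}\ge6\kappa r_t/\sqrt{M_t}\ge4\kappa r_t\beta_{M_t/2}.$$
Lemma-3 therefore applies in every round. The expected excess risk is at most
$$r_{R+1}+32\kappa\sum_t\frac{r_t}{\sqrt{m_t}}\le\Big(1+32\kappa\sum_t4^{1-t}2^{t/2}\Big)\sqrt{\frac qn}=O\big(\kappa\,n^{-(1-2^{-R})/2}\big).$$
Since $q^{2^{t-1}}\le\sqrt n$ for $t\le R$, the number of samples is $O\big(\kappa^2(n+R\sqrt n)\big)=O(\kappa^2n)$.

**Lower bound.** Fix a schedule, and let $\varepsilon$ be its worst-case expected excess risk. The claimed bound decreases with $R$, so we may assume that there are exactly $R$ rounds. Put $T_t=\sum_{i\ge t}r_i$, with $T_{R+1}=0$.

We use only optimizers that minimize the training loss exactly on $B(\theta,r)$. They are admissible for every $\kappa$, and they satisfy $\|\theta_R-\theta_t\|\le T_{t+1}$. Three kinds of problems constrain the schedule.

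*(i) The radii must reach the optimum.* The loss $|w-1|$ on $\mathbb R$ gives $\varepsilon\ge1-T_1$.

*(ii) Later rounds must undo the overfitting.* Use the masked loss $\phi(w;z)$. All branches return $0$ before round $t$. In round $t$, each returns $r_t$ times its private coordinate vector, so that $\|\theta_t\|=r_t/\sqrt{M_t}$. Using Eq.8, and letting $\omega\to0$ and $\Pr(E)\to1$, we get
$$r_t\le\sqrt{M_t}\,(T_{t+1}+\varepsilon).\tag{9}$$

*(iii) Later rounds must undo the bias of small shards.* On $\mathbb R$, take $f(w;z)=\max(-w,zw)$, where $z=\pm1$ has mean $b=1/(4\sqrt{m_t})$. Then $\min F=0$, and $F(w)=bw$ for $w\ge0$.

A branch started at $\theta\ge0$ returns $\theta+r$ if its shard has mean $\bar z\le0$, and $\max(0,\theta-r)$ otherwise. These are exact minimizers, and all iterates stay non-negative.

For unbiased signs, $\Pr(\bar z\le0)\ge1/2$. In round $t$, Pinsker's inequality shows that the bias changes this probability by at most $\sqrt{m_tb^2/2}<1/4$. Hence $\mathbb E\theta_t\ge r_t/4$ and $\varepsilon\ge b\,(r_t/4-T_{t+1})$. That is,
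$$r_t\le4T_{t+1}+16\varepsilon\sqrt{m_t}.\tag{10}$$

*Combining the constraints.* Algorithm-1 with a fixed tie-breaking rule is a learning algorithm. The classical minimax bound [24] therefore gives $\varepsilon\ge c_0/\sqrt n$ for a universal $c_0>0$. This already holds for the loss $|w-z|$ with $z=\pm1$. It proves the claim when $n^{2^{-R-1}}<81$, so assume the opposite.

Let $x_t=T_t+\varepsilon$. Multiplying Eq.9 and Eq.10, and using $M_tm_t\le n$, gives
$$(r_t-4x_{t+1})_+^2\le r_t\,(r_t-4x_{t+1})_+\le16\,\varepsilon\sqrt n\,x_{t+1}.$$
Since $x_t=r_t+x_{t+1}$, the numbers $y_t=x_t/(\varepsilon\sqrt n)$ satisfy
$$y_t\le5y_{t+1}+4\sqrt{y_{t+1}},\qquad y_{R+1}=n^{-1/2}.$$
In particular, $y_t\le9\sqrt{y_{t+1}}$ whenever $y_{t+1}\le1$. Backward induction gives
$$y_t\le81\,n^{-2^{-(R+2-t)}}\le1\qquad\text{for all }t.$$
By (i), $x_1\ge1$. Hence $1/(\varepsilon\sqrt n)\le y_1\le81\,n^{-2^{-R-1}}$, which is the claim. ∎

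### A.5 Proofs of the corollaries

**Proof of Corollary-1.** Apply Lemma-2 to the branches that are not faulty, of which there are at least $(1-\alpha)M$. The full average lies within $2\alpha\kappa r_t$ of their average. Hence the conclusion of Lemma-2 holds with radius $\gamma r_t$. This is all that the proof of Proposition-1 uses. ∎

**Proof of Corollary-2.** In a round started at $\theta$, the loss $\tilde f(w;z)=f(w;z)+\frac\rho2\|w-\theta\|^2$ is convex. A model that is admissible for $f$ satisfies Eq.1 for $\tilde f$ with additional tolerance $\rho s^2/2$.

The added term is deterministic, so it cancels in both sampling errors of Lemma-1. These are the only places where Lemmas 1 and 2 use the Lipschitz property. Also $F\le\tilde F$ and $\tilde F^r(\theta)\le F^r(\theta)+\rho r^2/2$. Thus Lemma-2 holds for $F$ with the additional error $\rho s^2$.

Let one cycle be the schedule of Proposition-1(a) with $m=\lceil\varepsilon^{-2}\rceil$, with the stated $R$, and with all radii multiplied by $D=\varepsilon/\rho$. It uses $O(\varepsilon^{-2})$ samples. Summing over its rounds and integrating the tail bound, a cycle from $\theta$ to $\theta^+$ satisfies
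$$\mathbb E\big[F(\theta^+)\mid\theta\big]\le F^D(\theta)+O\big(D/\sqrt m+\rho D^2\big)\le F(\theta)-D\|\nabla F(\theta)\|+O(\varepsilon D).$$
The second inequality uses the smoothness of $F$. Sum over $k=\lceil\rho\Delta/\varepsilon^2\rceil$ cycles. The average expected gradient norm is at most $\Delta/(kD)+O(\varepsilon)=O(\varepsilon)$. ∎

**Proof of Corollary-3.** We first show that
$$\mathfrak R_k\le2\sqrt{n/k}\;\mathfrak R_n\qquad\text{for }k\le n.\tag{11}$$
Repeat each of $k$ dual vectors $l=\lfloor n/k\rfloor\ge n/(2k)$ times, and pad the list with zeros. A sum of $l$ random signs is symmetric and has mean absolute value at least $\sqrt{l/2}$. Jensen's inequality over these absolute values gives $n\mathfrak R_n\ge\sqrt{l/2}\;k\mathfrak R_k$, which implies Eq.11.

Take $m=\lfloor n/(3M)\rfloor$, $R=\lceil\log_2m\rceil$, $r_t=2^{1-t}$ and $m_t=\lceil m2^{1-t}\rceil$. This schedule uses at most $M(2m+R)\le n$ samples. Since $4\kappa\beta_{M/2}\le1/2$, Lemma-3 applies in every round. By Eq.11, the expected excess risk is at most
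$$2^{-R}+32\kappa\sum_t2^{1-t}\mathfrak R_{m_t}\le\frac1m+64\kappa\sqrt{\frac nm}\;\mathfrak R_n\sum_t2^{(1-t)/2}.$$
Finally, $n/m\le6M$ and $1/m\le\sqrt{2n/m}\;\mathfrak R_n$. The right-hand side is therefore $O(\kappa\sqrt M\,\mathfrak R_n)$. ∎
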